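# A sparse formulation of the step equations in interior methods for convex quadratic optimization, with condition and error bounds independent of the iterate

Claude

*Autonomous unpublished manuscript*

**Abstract:** On degenerate problems, the step equations of an interior method can be ill conditioned under every diagonal scaling. We derive a sparse formulation, $K_{\mathcal T}$, whose condition number is at most $16h^{3/2}\chi^3$ at every positive iterate of a convex quadratic problem. Here $h$ is the height of a binary assembly tree for the saddle-point matrix, of order $N$, and $\chi$ is a Dikin–Stewart–Todd measure that depends only on the Hessian and the constraint matrix. Strict complementarity, constraint qualifications and lower bounds on the regularization are not needed. Forming and solving the system takes $O(N\tau^2)$ operations given a tree decomposition with bags of size $\tau$, and $O(N^{3/2})$ on two-dimensional grids. For a fixed polynomial $p$ and unit roundoff $u$ with $p(N)\chi^5u\le1$, the computed scaled step has relative error at most $p(N)\chi^5u$, however small the barrier parameter is. If $p(N)\chi^8u\le1$, the same construction solves weighted least-squares problems at the same cost, with a forward error bound independent of the weights. The measure $\chi$ is $O(N)$ for totally unimodular data, but it can be exponential in $N$.

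**Keywords:** Convex quadratic optimization, primal-dual interior methods, degeneracy, condition number, sparse direct methods, weighted least squares, rounding errors

## 1 Introduction

Our subject is the linear algebra of primal-dual interior methods for

$$
\underset{x,\,r}{\text{minimize}}\ \ \phi(x)+\tfrac12\|D_1x\|^2+\tfrac12\|r\|^2\quad\text{subject to}\quad Ax+D_2r=b,\ \ x\ge0, \tag{1}
$$

where $\phi$ is a convex quadratic with Hessian $H$, $A\in\mathbb R^{m\times n}$, and $D_1$, $D_2$ are nonnegative diagonal matrices. Each iteration solves a linear system in which $H$ and $A$ are fixed, while a diagonal matrix of weights spreads over more and more orders of magnitude. One would like a formulation of this system that is sparse and whose condition does not deteriorate with the weights.

Greif, Moulding, and Orban (2014) compare the classical formulations. Ghannad, Orban, and Saunders (2020) introduce $K_{2.5}$, a diagonal scaling of the saddle-point matrix $K_2$ that has a nonsingular limit. Their result requires strict complementarity, together with either regularization or rank conditions at the solution. Arrizabalaga and Manchester (2026) use a related device to bound the norm of the matrix. Analyses showing that ill-conditioning is benign, such as those of Forsgren, Gill, and Shinnerl (1996) and Wright (2001), apply near a strictly complementary solution. Example 1 below shows the limits of these approaches. On a degenerate linear problem, no diagonal scaling has bounded condition number, and even a componentwise backward stable solver may return a step with no correct digit.

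A second line of work starts from the fact that weighted least-squares solutions are bounded independently of the weights (Dikin, 1974; Stewart, 1989; Todd, 1990). Vavasis (1994) calls a method *stable* if its forward error bound is also independent of the weights. His null-space method has this property, as does the complete orthogonal decomposition of Hough and Vavasis (1997). Both process the columns of $A$ in an order dictated by the weights, which in general conflicts with a fill-reducing order. The same conflict affects maximum-weight basis preconditioners, whose condition is bounded in exact arithmetic (Monteiro, O'Neal, and Tsuchiya, 2004). Bobrovnikova and Vavasis (2001) retain sparsity by iterating on an enlarged system, whose order grows quadratically with the number of layers of weights. We know of no direct method for general sparse $A$ that is stable in this sense and has a fill bound valid for all weights.

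We show that the two orders can be reconciled. Our contributions are:

1. a formulation $K_{\mathcal T}$ whose condition number is bounded at every positive iterate in terms of $H$, $A$ and the height of an assembly tree (Theorem 1);
2. bounds on its order, storage and solution cost that depend only on the fronts of that tree;
3. a proof that, once the precision is sufficient for $H$ and $A$, the computed step has a small relative error at every iterate (Theorem 2);
4. a sparse direct method for weighted least squares that is stable in the sense of Vavasis (Theorem 3).

The method follows the assembly tree and uses the weights only to sort columns within each front. It discards the columns that are certain to lie on one side of a maximum-weight basis, eliminates those certain to lie on the other, and delays the rest. The number delayed is at most twice the size of the boundary of the front. The recorded coefficients are triangular with respect to the weights, so applying the weights can shrink them and their errors but cannot enlarge them.

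Several ingredients are borrowed. The two decisions are the red and blue rules for optimal bases (Tarjan, 1983). Using elimination to remove ill-conditioning before a least-squares solve goes back to Peters and Wilkinson (1970) and, for sparse matrices, to Björck and Duff (1980). Delayed pivots are due to Duff and Reid (1983). Fürer, Hoppen, and Trevisan (2021) and Solomonik (2025) control them in exact arithmetic without weights. Embedding a nested basis in a larger sparse system is familiar from recursive skeletonization (Ho and Greengard, 2012).

Section 2 sets up the step equations and Section 3 collects auxiliary results. Section 4 constructs $K_{\mathcal T}$ and bounds its condition number. Section 5 analyzes rounding errors, Section 6 treats weighted least squares, and Section 7 discusses limitations.

### Notation

Norms are Euclidean and $\operatorname{cond}(K):=\|K\|\|K^{-1}\|$. We write $G[\mathcal R,\mathcal J]$ for a submatrix, with a colon standing for all rows or all columns. We set $X:=\operatorname{diag}(x)$, $Z:=\operatorname{diag}(z)$ and $N:=n+m$. Within proofs, the absolute constant $c$ and the polynomial $p$ may change from line to line. Floating-point operations, including square roots, have relative error at most $u$, and we disregard underflow and overflow.

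## 2 Interior methods

At an iterate with $x,z>0$, the step is defined by

$$
-(H+D_1^2)\Delta x+A^T\Delta y+\Delta z=r_d,\qquad A\Delta x+D_2^2\Delta y=r_p,\qquad Z\Delta x+X\Delta z=r_c,
$$

for given residuals $r_d$, $r_p$, $r_c$. Until Corollary 1, we take $D_2$ positive definite, though arbitrarily small. Eliminating $\Delta z$ gives

$$
(M+\Theta)v=\Theta^{1/2}g,\qquad 
M:=\begin{bmatrix}H&-A^T\\A&0\end{bmatrix},\qquad 
\Theta:=\begin{bmatrix}D_1^2+X^{-1}Z&\\&D_2^2\end{bmatrix}, \tag{2}
$$

where $v=(\Delta x,\Delta y)$ and $g:=\Theta^{-1/2}(X^{-1}r_c-r_d,\ r_p)$. Both $K_2$ and $K_{2.5}$ are diagonal scalings of $M+\Theta$. If $H$ is diagonal, it may be moved from $M$ to $\Theta$. In that way, our results also cover separable convex $\phi$ that are not quadratic.

We compute the *scaled step*

$$
e_\star:=(\Theta^{1/2}v,\ \Theta^{-1/2}Mv)\in\mathbb R^{2N}.
$$

When $D_1=0$ and $r_d=0$, it contains $X^{-1/2}Z^{1/2}\Delta x$ and $X^{1/2}Z^{-1/2}\Delta z$, the quantities that govern step lengths and centrality. The two halves of $e_\star$ sum to $g$. Since $v^TMv\ge0$ for all $v$, every vector $e=(\Theta^{1/2}v,\Theta^{-1/2}Mv)$ satisfies

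$$
\|e\|\le\big\|\begin{bmatrix}I&I\end{bmatrix}e\big\|\le\sqrt2\,\|e\|. \tag{3}
$$

**Example 1.** Let $H=0$, $D_1=0$, $D_2=0$,

$$
A=\begin{bmatrix}1&1&1&0\\1&1&0&1\end{bmatrix},\qquad x=(1,1,\mu,\mu),\qquad z=(\mu,\mu,1,1).
$$

Replace $A_{22}$ by $1+\epsilon$ in one off-diagonal block of $M$ and by $1-\epsilon$ in the other. By the Cauchy–Binet formula, $\det(M+\Theta)$ becomes $4+\mu^2-\epsilon^2(1+\mu^{-2})$, which vanishes for some $0<\epsilon<2\mu$. Relative changes of entries are unaffected by scaling, so every diagonal scaling of $M+\Theta$ has condition number at least $1/(2\mu)$.

Next take $g=(1,-1,0,0,0,0)$. The first four components of $e_\star$ form the orthogonal projection of $(1,-1,0,0)$ onto $\operatorname{Null}(AX^{1/2}Z^{-1/2})$, which is $(1,-1,0,0)$ itself. If $A_{22}$ is replaced by $1+u$ in both blocks, that projection has norm $O(\mu/u)$. Thus backward stability does not imply an accurate step.

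**Definition 1 (Assembly tree).** *An assembly tree $\mathcal T$ for $M$ is a rooted tree with at most $4N$ nodes, each with at most two children. Every variable $1,\dots,N$ is assigned to one node. Whenever $M_{ij}\ne0$, the nodes of $i$ and $j$ are equal or one is an ancestor of the other.*

For a node $\alpha$, we denote its parent by $\alpha^+$ and the set of variables in its subtree by $\mathcal V_\alpha$. The *boundary* $\partial_\alpha$ consists of the variables outside $\mathcal V_\alpha$ that are coupled by $M$ to a variable inside. We set $t_\alpha:=|\partial_\alpha|$. The *front size* $f_\alpha$ is $t_\alpha$ plus the number of variables assigned to $\alpha$. Note that $t_\alpha\le f_{\alpha^+}$. The number of levels of $\mathcal T$ is $h$. All our algorithms need

$$
O\Big(\sum_\alpha f_\alpha^3\Big)\ \text{operations}\qquad\text{and}\qquad O\Big(\sum_\alpha f_\alpha^2\Big)\ \text{storage}. \tag{4}
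$$

## 3 Preliminary results

Let $G:=\begin{bmatrix}M&-I\end{bmatrix}$, so that $\operatorname{Null}(G)=\{(v,Mv)\}$. Define

$$
\chi:=\max\big\{\|G[:,\mathcal B]^{-1}G\|\ :\ G[:,\mathcal B]\text{ is square and nonsingular}\big\}\ \ge1 .
$$

This is the measure usually written $\bar\chi_G$; see Ekbatani, Natura, and Végh (2021) for a survey. It does not depend on $\Theta$. If $M$ is totally unimodular, as it is when $H=0$ and $A$ is totally unimodular, then $\chi\le\sqrt2N$.

**Lemma 1.** *Let $G[\mathcal R,\mathcal J]$ be square and nonsingular, with Schur complement $S$. Let $\mathcal R'$ and $\mathcal J'$ be the remaining rows and columns, and let $L:=\begin{bmatrix}-G[\mathcal R',\mathcal J]G[\mathcal R,\mathcal J]^{-1}&I\end{bmatrix}$.*

*(a) The matrices $G[\mathcal R,\mathcal J]^{-1}$, $G[\mathcal R,\mathcal J]^{-1}G[\mathcal R,:]$, $L$ and $S$ have norm at most $\chi$.*

*(b) Every nonzero entry of $S$ has magnitude at least $1/\chi$.*

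*(c) For any $\mathcal R$ and any disjoint $\mathcal J$ and $\mathcal D$, if $G[\mathcal R,\mathcal J]$ has full column rank and $G[\mathcal R,\mathcal D]=G[\mathcal R,\mathcal J]C$, then $1+\|C\|^2\le\chi^2$.*

**Proof.** Let $\mathcal B:=\mathcal J\cup\{N+i: i\in\mathcal R'\}$. The two block rows of $G[:,\mathcal B]^{-1}G$ are $G[\mathcal R,\mathcal J]^{-1}G[\mathcal R,:]$ and $-LG$, and $LG=\begin{bmatrix}0&S\end{bmatrix}$. Their last $N$ columns contain $-G[\mathcal R,\mathcal J]^{-1}$ and $L$. This proves (a). If $S_{ij}\neq0$, then $1/S_{ij}$ is an entry of the inverse of $G[\mathcal R\cup\{i\},\mathcal J\cup\{j\}]$, which proves (b). For (c), shrink $\mathcal R$ until $G[\mathcal R,\mathcal J]$ is square and nonsingular. Then $\begin{bmatrix}I&C\end{bmatrix}$ is a submatrix of $G[\mathcal R,\mathcal J]^{-1}G[\mathcal R,:]$. □

**Lemma 2.** *In the setting of Lemma 1(a), let $\tilde G=G+\Delta$ with $\|\Delta\|\le1/(2\chi)$. Then $\tilde G[\mathcal R,\mathcal J]$ is nonsingular, and both $S$ and $C:=G[\mathcal R,\mathcal J]^{-1}G[\mathcal R,\mathcal J']$ change by at most $4\chi^2\|\Delta\|$ in norm.*

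**Proof.** Nonsingularity and the bound $\|\tilde C\|\le2(\chi+\chi\|\Delta\|)\le3\chi$ follow from Lemma 1(a). Let $V:=\begin{bmatrix}-\tilde C\\I\end{bmatrix}$, so that $\|V\|\le4\chi$ and $\tilde GV=\begin{bmatrix}0\\\tilde S\end{bmatrix}$. Then $\tilde S-S=L\Delta V$ and $\tilde C-C=G[\mathcal R,\mathcal J]^{-1}\Delta[\mathcal R,:]V$. □

Fix a total order $\prec$ on the $2N$ columns of $G$. We meet matrices whose rows and columns are *labeled* by columns of $G$, possibly with repetition. Such a matrix $B$ is *graded* if $B_{ij}\ne0$ implies that the label of $i$ equals or precedes the label of $j$. Given positive weights $d\in\mathbb R^{2N}$, each row and column inherits the weight of its label, and we define $B^d_{ij}:=B_{ij}\,d_i/d_j$. This scaling commutes with products and inverses.

The following is a standard Schur multiplier estimate.

**Lemma 3.** *If $B$ is graded and $d$ is nondecreasing along $\prec$, then $\|B^d\|\le\|B\|$.*

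**Proof.** We have $B^d_{ij}=B_{ij}\exp(-|\log d_i-\log d_j|)$, and

$$
\exp(-|\omega|)=\int_{\mathbb R}\frac{\exp(\mathrm i\omega t)}{\pi(1+t^2)}\,dt.
$$

Hence $B^d$ is an average of matrices obtained from $B$ by unitary diagonal scalings on both sides. □

**Lemma 4.** *Consider a square linear system with one block of $O(f_\alpha)$ unknowns and one group of $O(f_\alpha)$ equations per node. Suppose that group $\alpha$ involves only the blocks $\alpha$ and $\alpha^+$. If the system is nonsingular, Householder QR solves it at the cost (4), with normwise relative backward error at most $p(N)u$.*

**Proof.** Visit the nodes from the leaves up. At $\alpha$, stack group $\alpha$ with the rows passed on by the children, triangularize with respect to the blocks $\alpha$ and $\alpha^+$, and pass on the nonzero rows that no longer involve block $\alpha$. The dense matrix has dimensions $O(f_\alpha+f_{\alpha^+})$, and a node has at most two children, which gives (4). The error bound is the usual one for a sequence of reflections followed by back substitution (Higham, 2002, Lemma 19.3 and Theorem 8.5). □

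For nested dissection of regular grids (George, 1973), $\sum f_\alpha=O(N)$ and $h=O(\log N)$. The operation count in (4) is then $O(N^{3/2})$ in two dimensions and $O(N^2)$ in three, as for the Cholesky factorization. For bounded treewidth, we use a routine amalgamation.

**Lemma 5.** *A tree decomposition of the graph of $M$ with bags of size at most $\tau\le N$ yields an assembly tree with $O(N/\tau)$ nodes and $f_\alpha\le4\tau$. Then $\sum f_\alpha=O(N)$, and (4) is $O(N\tau^2)$ operations and $O(N\tau)$ storage.*

**Proof.** Make the decomposition binary by duplicating bags, and assign each variable to the highest bag containing it. Each boundary then lies in a bag. Moving upward, merge each node with the unfinished groups of its children, and finish a group when it holds at least $\tau$ variables or contains the root. There are at most $N/\tau+1$ groups, each with fewer than $3\tau$ variables. Contract the groups, and restore the binary shape by inserting empty nodes above the children of each group. This at most doubles the number of nodes, and the new boundaries lie in existing fronts. □

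## 4 A new system formulation

### 4.1 A graded description of $\operatorname{Null}(G)$

Variable $j$ owns row $j$ and columns $j$ and $N+j$ of $G$. Let $\mathcal C^\alpha$ be the set of columns owned by $\mathcal V_\alpha$. The set $\partial_\alpha$ serves both as a set of rows and as a set of columns.

To *scan* a block of a matrix is to go through its columns in a given order, working on a scratch copy. If the current column has a nonzero entry in a row not yet used, we pivot on such an entry. Otherwise, the column is a combination of the preceding pivot columns, and we find the coefficients by back substitution.

> **Algorithm 1.** Set $S:=G$ and visit the nodes in postorder. At node $\alpha$, let $\mathcal R_\alpha$ be the rows of $\mathcal V_\alpha$ that remain in $S$. Let $\mathcal L_\alpha$ be the columns of $\mathcal C^\alpha$ that have been neither dropped nor eliminated.
>
> 1. Scan $S[\mathcal R_\alpha\cup\partial_\alpha,\mathcal L_\alpha]$ in the order $\prec$. Let $\mathcal I_\alpha$ be the pivot columns and $\mathcal D_\alpha$ the others. Record the matrix $E_\alpha$ that expresses the columns $\mathcal D_\alpha$ in terms of the columns $\mathcal I_\alpha$. *Drop* the columns $\mathcal D_\alpha$.
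> 2. Scan $S[\mathcal R_\alpha,\partial_\alpha\cup\mathcal I_\alpha]$, taking $\partial_\alpha$ first and then $\mathcal I_\alpha$ in the order $\prec$. Let $\mathcal B_\alpha\subseteq\partial_\alpha$ and $\mathcal P_\alpha\subseteq\mathcal I_\alpha$ be the pivot columns, and let $\mathcal K_\alpha:=\mathcal I_\alpha\setminus\mathcal P_\alpha$. Record the matrix $F_\alpha$ of the coefficients of the columns $\mathcal K_\alpha$ on the columns $\mathcal P_\alpha$.
> 3. *Eliminate* the columns $\mathcal P_\alpha$ by Gaussian elimination with pivots in the rows $\mathcal R_\alpha$, and replace $S$ by the Schur complement. *Keep* the columns $\mathcal K_\alpha$.

Step 3 is possible because $S[\mathcal R_\alpha,\mathcal P_\alpha]$ has independent columns. Both $E_\alpha$ and $F_\alpha$ are graded by construction. The set $\mathcal L_\alpha$ consists of the columns owned by the variables assigned to $\alpha$, together with the columns kept by its children.

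We write $\mathcal D^\alpha$ and $\mathcal P^\alpha$ for the unions of $\mathcal D_\beta$ and $\mathcal P_\beta$ over the subtree of $\alpha$. Thus $\mathcal C^\alpha$ is the disjoint union of $\mathcal D^\alpha$, $\mathcal P^\alpha$ and $\mathcal K_\alpha$.

The usual locality of multifrontal elimination holds. By induction over the postorder, the rows $\mathcal V_\alpha$ of $S$ vanish outside the columns $\mathcal C^\alpha\cup\partial_\alpha$, and the columns $\mathcal C^\alpha$ vanish outside the rows $\mathcal V_\alpha\cup\partial_\alpha$. Indeed, step 3 at $\alpha$ modifies only the block $(\mathcal V_\alpha\cup\partial_\alpha)\times(\mathcal C^\alpha\cup\partial_\alpha)$. That block lies in the corresponding block of every ancestor. It avoids the rows $\mathcal V_\beta$ and the columns $\mathcal C^\beta$ of every node $\beta$ unrelated to $\alpha$. Consequently, the entries scanned at $\alpha$ belong to the Schur complement $S_\alpha$ of $G$ with respect to the pivots taken at the proper descendants of $\alpha$.

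Call $e\in\mathbb R^{2N}$ *$\alpha$-admissible* if $G[\mathcal V_\alpha,:]\,e=0$ and $e$ vanishes on $\mathcal D^\alpha$. Such a vector is also $\beta$-admissible for every descendant $\beta$ of $\alpha$.

**Proposition 1 (Local relations).** *The following hold at every node $\alpha$.*

*(a) The columns $\mathcal P^\alpha\cup\mathcal K_\alpha$ of $G$ form a basis for the span of the columns $\mathcal C^\alpha$. The matrix $G[\mathcal V_\alpha,\mathcal P^\alpha\cup\mathcal B_\alpha]$ is square and nonsingular.*

*(b) Every $\alpha$-admissible $e$ satisfies $e_{\mathcal P_\alpha}=-F_\alpha e_{\mathcal K_\alpha}$.*

*(c) For every $\eta$, there is an $\alpha$-admissible $e$ with $e_{\mathcal K_\alpha}=\eta$ and $\|e\|\le\chi\|\eta\|$.*

*(d) For every $\xi$, there is an $e\in\operatorname{Null}(G)$ supported on $\mathcal D_\alpha\cup\mathcal P^\alpha\cup\mathcal K_\alpha$, with $e_{\mathcal D_\alpha}=\xi$, $e_{\mathcal I_\alpha}=-E_\alpha\xi$ and $\|e\|\le\chi\|\xi\|$.*

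*(e) $|\mathcal K_\alpha|\le2t_\alpha$, and at most $t_\alpha$ rows of $\mathcal V_\alpha$ remain after step 3. Algorithm 1 has the cost (4).*

**Proof.** (a) By locality, the columns $\mathcal I_\alpha$ of $S_\alpha$ are independent and $S_\alpha[:,\mathcal D_\alpha]=S_\alpha[:,\mathcal I_\alpha]E_\alpha$. Hence the columns $(\mathcal P^\alpha\setminus\mathcal P_\alpha)\cup\mathcal I_\alpha=\mathcal P^\alpha\cup\mathcal K_\alpha$ of $G$ are independent and span the columns $\mathcal D_\alpha$. By induction on the tree, they also span the columns dropped earlier in the subtree.

The rows $\mathcal V_\alpha$ of $G$ are independent because $G$ contains $-I$. It follows that $G[\mathcal V_\alpha,\mathcal P^\alpha\cup\mathcal K_\alpha\cup\partial_\alpha]$ has full row rank, and so does its Schur complement $S_\alpha[\mathcal R_\alpha,\mathcal I_\alpha\cup\partial_\alpha]$. The second scan therefore finds $|\mathcal R_\alpha|$ pivots, and $S_\alpha[\mathcal R_\alpha,\mathcal P_\alpha\cup\mathcal B_\alpha]$ is nonsingular. This proves the second claim.

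(b) The rows $\mathcal R_\alpha$ of $S_\alpha$ are combinations of the rows $\mathcal V_\alpha$ of $G$. Hence $S_\alpha[\mathcal R_\alpha,\partial_\alpha\cup\mathcal I_\alpha]\,e_{\partial_\alpha\cup\mathcal I_\alpha}=0$. Express all these columns in the basis $\mathcal B_\alpha\cup\mathcal P_\alpha$. The columns $\partial_\alpha$ were scanned first, so they involve only $\mathcal B_\alpha$. The coefficients on $\mathcal P_\alpha$ give $e_{\mathcal P_\alpha}+F_\alpha e_{\mathcal K_\alpha}=0$.

(c) Set $e_{\mathcal K_\alpha}=\eta$, solve $G[\mathcal V_\alpha,:]\,e=0$ for the components $\mathcal P^\alpha\cup\mathcal B_\alpha$, and set the other components to zero. Lemma 1(c) gives the bound.

(d) The vector with components $\xi$ on $\mathcal D_\alpha$ and $-E_\alpha\xi$ on $\mathcal I_\alpha$ is a null vector of $S_\alpha$. It extends to a null vector of $G$ by a choice of the components $\mathcal P^\alpha\setminus\mathcal P_\alpha$. Part (a) and Lemma 1(c) give the bound.

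(e) We have $|\mathcal I_\alpha|\le|\mathcal R_\alpha|+t_\alpha$ and $|\mathcal P_\alpha|=|\mathcal R_\alpha|-|\mathcal B_\alpha|\ge|\mathcal R_\alpha|-t_\alpha$, which gives both counts. Applying them to the children yields $|\mathcal R_\alpha|\le3f_\alpha$ and $|\mathcal L_\alpha|\le6f_\alpha$. All three steps thus act on dense matrices of dimension $O(f_\alpha)$. □

At the root, no row remains and no column is kept. So $N$ columns are eliminated in total, and the other $N$ are dropped.

We now introduce an extended vector $s$, made of one block $s^\alpha\in\mathbb R^{\mathcal L_\alpha}$ for each node. Component $s^\alpha_j$ carries the label $j$. The length of $s$ is

$$
2N+\sum_\alpha|\mathcal K_\alpha|\le2\sum_\alpha f_\alpha.
$$

Let $\Pi s\in\mathbb R^{2N}$ select, for each column $j$, the component $s_j^\alpha$ at the node to which the owner of $j$ is assigned. Then $\|\Pi\|=1$. Define a square matrix $T$ by

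$$
(Ts)^\alpha_{\mathcal D_\alpha}:=s^\alpha_{\mathcal D_\alpha},\qquad
(Ts)^\alpha_{\mathcal I_\alpha}:=s^\alpha_{\mathcal I_\alpha}+E_\alpha s^\alpha_{\mathcal D_\alpha}-\begin{bmatrix}I\\-F_\alpha\end{bmatrix}s^{\alpha^+}_{\mathcal K_\alpha}. \tag{5}
$$

Here $\mathcal I_\alpha$ is ordered as $(\mathcal K_\alpha,\mathcal P_\alpha)$, and the last term is absent at the root. The matrix $T$ is unit triangular if the nodes are listed from the root down, with $\mathcal D_\alpha$ before $\mathcal I_\alpha$. Let $W$ consist of the rows of the second kind in (5). It has $N$ fewer rows than columns.

**Proposition 2 (Graded description).** *The map $\Pi$ is a bijection from $\operatorname{Null}(W)$ onto $\operatorname{Null}(G)$. There is a matrix $\Lambda$ such that $\Lambda\Pi s=s$ for all $s\in\operatorname{Null}(W)$. The matrices $T$, $T^{-1}$ and $\Lambda$ are graded, and*

$$
\|T\|\le3\chi,\qquad\|T^{-1}\|\le\sqrt2\,h\chi,\qquad\|\Lambda\|\le\sqrt h\,\chi. \tag{6}
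$$

**Proof.** The matrix $T$ is graded, which means that it is block triangular when its indices are sorted by label. The same is then true of $T^{-1}$. By Proposition 1(b)–(d), $E_\alpha$ and $\begin{bmatrix}I\\-F_\alpha\end{bmatrix}$ have norm at most $\chi$. The sets $\mathcal K_\gamma$ of two siblings are disjoint. So $T$ is the identity plus two permuted block-diagonal matrices of norm at most $\chi$, and $\|T\|\le3\chi$.

*The inverse of $T$.* We solve $Ts=\rho$ for $\rho$ supported on the block of a single node $\alpha$.

Suppose first that $\rho$ equals $\xi$ on $\mathcal D_\alpha$ and vanishes on $\mathcal I_\alpha$. Take $e$ from Proposition 1(d). Set $s^\beta:=e_{\mathcal L_\beta}$ for $\beta$ in the subtree of $\alpha$, and $s^\beta:=0$ elsewhere. The equations at $\alpha$ hold by (d). The equations at a proper descendant $\beta$ hold by (b), because $e$ is $\beta$-admissible. We call this $s$ a *generator at $\alpha$*. It satisfies $Ws=0$ and $\Pi s=e$.

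Suppose next that $\rho$ vanishes on $\mathcal D_\alpha$. Then $s^\alpha=\rho^\alpha$. For each child $\gamma$ of $\alpha$, take $e$ from Proposition 1(c) at the node $\gamma$, with $\eta=s^\alpha_{\mathcal K_\gamma}$. By (b), the solution in the subtree of $\gamma$ is $s^\beta=e_{\mathcal L_\beta}$. It vanishes outside the subtree of $\alpha$.

The sets $\mathcal L_\beta$ on one level of the tree are disjoint. For general $\rho$ supported at $\alpha$, the part of $s$ lying exactly $k$ levels below $\alpha$ therefore has norm at most

$$
\chi\|\rho_{\mathcal D_\alpha}\|+\chi\|\rho_{\mathcal I_\alpha}\|\le\sqrt2\,\chi\|\rho\|.
$$

A node has at most one ancestor $k$ levels above it. Hence the blocks of $T^{-1}$ with level difference $k$ form a matrix of norm at most $\sqrt2\chi$. Summing over $k=0,\dots,h-1$ gives the bound on $\|T^{-1}\|$.

*The matrix $\Lambda$.* By Proposition 1(a), there is a unique $C_\gamma$ such that $G[:,\mathcal D^\gamma]=G[:,\mathcal P^\gamma\cup\mathcal K_\gamma]\,C_\gamma$. Define

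$$
(\Lambda e)^\alpha_j:=\begin{cases}e_j+(C_\gamma e_{\mathcal D^\gamma})_j&\text{if }j\in\mathcal K_\gamma\text{ for a child }\gamma\text{ of }\alpha,\\ e_j&\text{otherwise.}\end{cases}
$$

By Lemma 1(c), the rows of $\Lambda$ on one level form a matrix of norm at most $\chi$. Thus $\|\Lambda\|\le\sqrt h\chi$.

For $j\in\mathcal D^\gamma$, consider the generator whose $\xi$ is the unit vector at $j$. It is a column of the graded matrix $T^{-1}$. Its image $e$ is therefore a null vector of $G$ with $e_j=1$, supported on columns of $\mathcal C^\gamma$ that do not come after $j$. So column $j$ of $G$ is a combination of earlier columns in $\mathcal C^\gamma$. By induction along $\prec$, it is a combination of earlier columns in $\mathcal P^\gamma\cup\mathcal K_\gamma$. Hence $C_\gamma$ and $\Lambda$ are graded.

The generators span $\operatorname{Null}(W)$, so it suffices to check $\Lambda\Pi s=s$ for a generator $s$ at some node $\beta$. Let $e=\Pi s$. Only the components $s^\alpha_j$ with $j\in\mathcal K_\gamma$ and $\alpha=\gamma^+$ need an argument. There are three cases.

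- If $\beta$ lies in the subtree of $\gamma$, then $s^\alpha=0$ and $e$ is a null vector supported on $\mathcal C^\gamma$. Independence of the columns $\mathcal P^\gamma\cup\mathcal K_\gamma$ gives $e_j+(C_\gamma e_{\mathcal D^\gamma})_j=0$.
- If $\beta$ is a proper ancestor of $\gamma$, then $s^\alpha_j=e_j$ and $e_{\mathcal D^\gamma}=0$.
- If $\beta$ is unrelated to $\gamma$, then $s^\alpha=0$ and $e$ vanishes on $\mathcal C^\gamma$.

Thus $\Pi$ maps $\operatorname{Null}(W)$ injectively into $\operatorname{Null}(G)$. Both spaces have dimension $N$. □

Let $d$ be any positive weights that are nondecreasing along $\prec$, and let $D:=\operatorname{diag}(d)$. Scaling Proposition 2 gives

$$
\Pi\,\operatorname{Null}(W^d)=D\,\operatorname{Null}(G),\qquad\Lambda^d\Pi s=s\quad\text{for } s\in\operatorname{Null}(W^d). \tag{7}
$$

By Lemma 3, *the bounds (6) hold unchanged for $T^d$, $(T^d)^{-1}$ and $\Lambda^d$.*

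### 4.2 Condition of $K_{\mathcal T}$

Take $D:=\operatorname{diag}(\Theta^{1/2},\Theta^{-1/2})$, let $\prec$ sort these weights in nondecreasing order, and run Algorithm 1. The scaled step is the unique vector in $D\operatorname{Null}(G)$ whose halves sum to $g$. By (7), it is $e_\star=\Pi s$, where

$$
K_{\mathcal T}\,s=\begin{bmatrix}0\\g\end{bmatrix},\qquad K_{\mathcal T}:=\begin{bmatrix}W^d\\ \begin{bmatrix}I&I\end{bmatrix}\Pi\end{bmatrix}. \tag{8}
$$

**Theorem 1 (Condition at every iterate).** *Let $v^TMv\ge0$ for all $v$, and let $\Theta$ be any positive definite diagonal matrix. Then $K_{\mathcal T}$ is square, of order at most $2\sum f_\alpha$, and*

$$
\|K_{\mathcal T}\|\le4\chi,\qquad\|K_{\mathcal T}^{-1}\|\le4h^{3/2}\chi^2,\qquad\|\Pi K_{\mathcal T}^{-1}\|\le4h\chi .
$$

*In particular, $\operatorname{cond}(K_{\mathcal T})\le16h^{3/2}\chi^3$. System (8) can be formed and solved at the cost (4).*

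*Using $W^ds=0$ to eliminate all unknowns except the $s^\alpha_{\mathcal D_\alpha}$ leaves an operator of order $N$. It can be applied in $O(\sum f_\alpha^2)$ operations and has condition number at most $2h^{3/2}\chi^2$.*

**Proof.** We have $\|K_{\mathcal T}\|^2\le9\chi^2+2$. Suppose that $K_{\mathcal T}s=(\rho,g)$. Let $s_0$ solve $T^ds_0=(0,\rho)$, with the zeros in the rows $\mathcal D_\alpha$. Then $W^ds_0=\rho$ and $\|s_0\|\le\sqrt2h\chi\|\rho\|$. By (7), $e_1:=\Pi(s-s_0)$ lies in $D\operatorname{Null}(G)$ and $s-s_0=\Lambda^de_1$. By (3),

$$
\|e_1\|\le\big\|g-\begin{bmatrix}I&I\end{bmatrix}\Pi s_0\big\|\le\|g\|+2h\chi\|\rho\|.
$$

Therefore

$$
\|\Pi s\|\le\|g\|+(2+\sqrt2)h\chi\|\rho\|,\qquad\|s\|\le\sqrt h\,\chi\|g\|+(2+\sqrt2)h^{3/2}\chi^2\|\rho\|. \tag{9}
$$

This shows that $K_{\mathcal T}$ is nonsingular, and the bounds follow from $1+(2+\sqrt2)^2<16$.

The two columns owned by a variable are selected by $\Pi$ at the same node. Together with (5), this shows that (8) has the structure required by Lemma 4. Proposition 1(e) covers the cost of forming it.

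The reduced operator is $\xi\mapsto\begin{bmatrix}I&I\end{bmatrix}\Pi(T^d)^{-1}(\xi,0)$. It is applied by one substitution with $T^d$, and its norm is at most $2h\chi$. If it maps $\xi$ to $g$, then $\xi$ is part of the solution $s$ of (8). So $\|\xi\|\le\sqrt h\chi\|g\|$ by (9). □

## 5 Rounding errors

In floating-point arithmetic, we run Algorithm 1 with one modification: an entry counts as nonzero when its computed magnitude exceeds $u^{1/3}$. The weights enter only through their order, and the algorithm needs no estimate of $\chi$.

It is essential that small entries are never replaced by zero in $S$. Doing so would feed one error into the next test, and the errors could compound along the tree. Instead, $S$ remains a computed Schur complement of $G$, and the tests only select pivots.

**Proposition 3.** *There is a polynomial $p$ such that the following holds if $p(N)\chi^5u\le1$. The floating-point run of Algorithm 1 makes the same decisions as an exact run with the same pivots. The computed matrix $\hat T$ is graded, and $\|\hat T-T\|\le cN^4\chi^3u$.*

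**Proof.** Every entry that the algorithm inspects results from one sequence of elimination steps on $G$. That sequence consists of the executions of step 3 so far, possibly followed by the pivots of the current scan. We may imagine that all entries are updated, including those that the algorithm does not need.

Consider any sequence of pivots that are nonzero in exact arithmetic. We claim that the computed matrix $\hat S_k$ after $k$ pivots is the exact Schur complement of $G+\Delta_k$, where the entries of $\Delta_k$ are at most $ck\chi u$ in magnitude.

Suppose that this holds for $k$. Then $\|\Delta_k\|\le cN^2\chi u$. By Lemmas 1 and 2, the next pivot is nonzero, and the Schur complements of $G+\Delta_k$ after $k$ and $k+1$ pivots have entries at most $2\chi$. Their difference consists of the products $\ell_{i,k+1}u_{k+1,j}$ of multipliers and pivot-row entries. These products are therefore at most $4\chi$. So the rounding error in each updated entry is at most $c\chi u$. These errors lie outside all $k+1$ pivot rows and pivot columns, and adding them to $\Delta_k$ proves the claim for $k+1$. The construction also shows that the computed pivot rows are those of exact elimination on $G+\Delta_k$.

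By Lemma 2, each inspected entry has error at most $\delta:=cN^2\chi^3u$. For $p$ large enough, the bound $\chi\le(p(N)u)^{-1/5}$ gives

$$
\delta\le cN^2p(N)^{-3/5}u^{2/5}<u^{1/3},\qquad 1/\chi\ge(p(N)u)^{1/5}\ge2u^{1/3}.
$$

By Lemma 1(b), the test classifies every entry correctly. Induction over the run shows that all selected pivots are nonzero in exact arithmetic and that all decisions are correct.

A column of $E_\alpha$ or $F_\alpha$ consists of zeros and of components of a vector $G[\mathcal R,\mathcal J]^{-1}G[\mathcal R,j]$, where $\mathcal R$ and $\mathcal J$ are the pivots taken before column $j$ is reached. These components are computed by back substitution with the triangular factor $U$ of the current scan. The result is exact for $U+\Delta U$, where $|\Delta U|\le cNu|U|$ (Higham, 2002, Theorem 8.5). Multiplying $\Delta U$ by the lower triangular factor of the scan turns it into a further perturbation of $G$. Since each product $\ell_{ik}u_{kj}$ is at most $4\chi$, that perturbation has entries at most $cN^2\chi u$, and hence norm at most $cN^3\chi u$. By Lemma 2, the column has error at most $cN^3\chi^3u$.

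Each $E_\alpha$ and $F_\alpha$ has at most $2N$ columns, and $\hat T-T$ is a sum of two permuted block-diagonal matrices. This gives the norm bound. Finally, back substitution involves only preceding pivots, so $\hat T$ is graded. □

The last assertion is the reason that the method succeeds on Example 1. The *error* $\hat T-T$ is graded, so Lemma 3 applies to it too.

**Theorem 2 (Accuracy at every iterate).** *There is a polynomial $p$ with the following property. Let $M$, $\Theta$ and $g$ be floating-point data satisfying the assumptions of Theorem 1, and suppose that $p(N)\chi^5u\le1$. Form (8) in floating-point arithmetic and solve it as in Lemma 4. The cost is (4), and the computed scaled step $\hat e=\Pi\hat s$ satisfies*

$$
\|\hat e-e_\star\|\le p(N)\,\chi^5u\,\|e_\star\|.
$$

**Proof.** The weights are computed with relative errors $O(u)$ and sorted as computed. Scaling by the true weights differs from scaling by the computed ones by diagonal factors $I+O(u)$. This multiplies the bounds of Lemma 3 and Theorem 1 by $1+O(u)$, which we absorb in the constants.

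By Proposition 3 and Lemma 3, $\|\hat T^d-T^d\|\le cN^4\chi^3u$. Rounding the scaled entries and applying Lemma 4 add perturbations of norm at most $p(N)\chi u$. Hence

$$
(K_{\mathcal T}+\Delta K)\hat s=(0,g),\qquad\|\Delta K\|\le p(N)\chi^3u .
$$

Since $h\le4N$, Theorem 1 and the hypothesis give $\|K_{\mathcal T}^{-1}\|\|\Delta K\|\le\frac12$. Together with (9), this yields $\|\hat s\|\le2\|s\|\le c\sqrt h\chi\|g\|$. Therefore

$$
\|\hat e-e_\star\|=\|\Pi K_{\mathcal T}^{-1}\Delta K\,\hat s\|\le c\,h\chi\cdot p(N)\chi^3u\cdot\sqrt h\,\chi\|g\|.
$$

Finally, $\|g\|\le\sqrt2\|e_\star\|$ by (3). □

Because the bounds are uniform in $\Theta$, they survive passage to a limit. We record two such cases. Let $\Theta_x$ be the leading $n\times n$ block of $\Theta$.

**Corollary 1 (No regularization).** *Let $D_2=0$ and $r_p=0$, and set the last $m$ components of $g$ to zero. Use the weights $0$ and $\infty$ for the columns owned by $\Delta y$, and read the ratio of two equal weights as $1$. Then the bounds of Theorems 1 and 2 hold with $e_\star:=\Pi s$, whatever the rank of $A$. The two halves of $e_\star$ begin with $\Theta_x^{1/2}\Delta x$ and $\Theta_x^{-1/2}(H\Delta x-A^T\Delta y)$.*

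**Proof.** Take $D_2=tI$ and let $t\searrow0$. For small $t$, the order of the weights is fixed, and the ratios occurring in $W^d$ converge to those stated. All the norm bounds, including Lemma 3, pass to the limit. In particular, the limit matrix is nonsingular and the scaled steps converge.

The block $A\Delta x/t$ of the scaled step is bounded, so the limit satisfies $A\Delta x=0$. The range of $A^T$ is closed, so the limit of $A^T\Delta y$ again has that form. Hence the limit solves the unregularized step equations. These equations determine $\Delta x$ and $A^T\Delta y$ uniquely, because $H+\Theta_x$ is positive definite. □

If $r_p=A\bar x$ for a known $\bar x$, shifting $\Delta x$ by $\bar x$ reduces the unregularized equations to the case $r_p=0$.

**Corollary 2 (Limit without strict complementarity).** *Suppose that (1) has a central path, with $D_2$ positive definite or zero. Fix a rule for ties and pivots. In exact arithmetic, $K_{\mathcal T}$ converges along the path to a nonsingular matrix as the barrier parameter $\mu$ tends to zero.*

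**Proof.** The functions $x(\mu)$ and $z(\mu)$ are semialgebraic. So the order of the weights, and with it $W$, is constant for small $\mu$. The ratios that occur in $W^d$ are semialgebraic functions with values in $[0,1]$, and hence converge. The bound on $\|K_{\mathcal T}^{-1}\|$ passes to the limit. □

## 6 Weighted least squares

Vavasis (1994) measures errors in the unscaled variables, so his notion of stability does not follow from Theorem 2. It does follow from using Proposition 2 twice, once with the weights and once without. In this section $H=0$, so that $\chi$ depends on $A$ alone.

**Theorem 3.** *There is a polynomial $p$ with the following property. Let $\Omega$ be any positive definite diagonal matrix, let $b\in\mathbb R^n$, and let $y_\star$ be the minimizer of $\|\Omega^{1/2}(A^Ty-b)\|$ of least norm. If $p(N)\chi^8u\le1$, then a direct method with cost (4) computes $\hat y$ in floating-point arithmetic such that*

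$$
\|\hat y-y_\star\|\le p(N)\,\chi^8u\,\|b\|.
$$

**Proof.** The vectors of $\operatorname{Null}(G)$ have the form $e=(x,\ y,\ -A^Ty,\ Ax)$. Let $\bar e:=(0,0,-b,0)$ and $D:=\operatorname{diag}(tI,tI,\Omega,tI)$, where $t>0$ is smaller than every diagonal entry of $\Omega$. Let $P_D\bar e$ be the minimizer of $\|D^{1/2}(e-\bar e)\|$ over $\operatorname{Null}(G)$. Its block $y$ is a Tikhonov solution, which tends to $y_\star$ as $t\searrow0$.

The solution of a weighted least-squares problem of full column rank is a convex combination of the solutions of its nonsingular square subsystems (Dikin, 1974; Ben-Tal and Teboulle, 1990). Here each of those solutions is the null vector that agrees with the data outside a basis of $G$. By Lemma 1(c), $\|P_D\|\le\chi$.

The minimizer is characterized by $e-\bar e\perp D\operatorname{Null}(G)$. Run Algorithm 1 with the order of these weights. By Proposition 2 and (7), $P_D\bar e=\Pi s$, where

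$$
\begin{bmatrix}\Pi^T\Pi&(W^d)^T\\W&0\end{bmatrix}\begin{bmatrix}s\\\lambda\end{bmatrix}=\begin{bmatrix}\Pi^T\bar e\\0\end{bmatrix}. \tag{10}
$$

To bound the inverse, take a general right-hand side $\rho=(\rho_1,\rho_2)$. Define

$$
s_0:=T^{-1}(0,\rho_2),\qquad e_1:=\Pi(s-s_0)\in\operatorname{Null}(G),\qquad\rho':=\rho_1-\Pi^T\Pi s_0 .
$$

Then $\|\rho'\|\le2h\chi\|\rho\|$, and the first block equation reads $\Pi^Te_1+(W^d)^T\lambda=\rho'$. Multiply it by $(\Lambda^de')^T$ for $e'\in D\operatorname{Null}(G)$. By (7), this shows that $e_1-(\Lambda^d)^T\rho'$ is orthogonal to every such $e'$. Hence $e_1=P_D(\Lambda^d)^T\rho'$.

We also have $s=s_0+\Lambda e_1$, and $W^d$ has a right inverse of norm at most $\sqrt2h\chi$. From (6), we obtain in turn

$$
\|\Pi s\|\le ch^{3/2}\chi^3\|\rho\|,\qquad\|s\|\le ch^2\chi^4\|\rho\|,\qquad\|\lambda\|\le ch^{5/2}\chi^4\|\rho\|. \tag{11}
$$

For the right-hand side of (10), we know that $\|\Pi s\|\le\chi\|b\|$. The same steps then give $\|(s,\lambda)\|\le ch\chi^2\|b\|$.

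These bounds do not depend on $t$. They therefore hold for the limit of (10) as $t\searrow0$, and $y_\star$ is a block of $\Pi s$ for that limit system. This is the system that we form and solve. Take $(s^\alpha,\lambda^\alpha)$ as the block of unknowns at $\alpha$. The equation of the first block row indexed by $s^\alpha_j$ is placed in group $\gamma$ if $j\in\mathcal K_\gamma$ for a child $\gamma$, and in group $\alpha$ otherwise. Then Lemma 4 applies.

As in the proof of Theorem 2, the computed solution is exact for a matrix perturbed by at most $p(N)\chi^3u$. By (11) and the hypothesis, its norm is at most $ch\chi^2\|b\|$. Its residual in the exact system is thus at most $p(N)\chi^5u\|b\|$. The first bound in (11) completes the proof. □

## 7 Discussion

For convex quadratic problems, the ill-conditioning caused by the iterates can be removed without giving up a fill-reducing order. The precision needed to obtain the scaled step with relative error $\epsilon$ is $\log_2(1/\epsilon)+O(\log N+\log\chi)$ bits. This holds for every value of the barrier parameter and any number of layers of weights.

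There is a price. Unlike $K_{2.5}$, the matrix $K_{\mathcal T}$ is unsymmetric and larger than $K_2$, although $\begin{bmatrix}0&K_{\mathcal T}^T\\K_{\mathcal T}&0\end{bmatrix}$ is symmetric with the same condition number. Algorithm 1 must be repeated when the order of the weights changes. The cost (4) is within a constant of multifrontal Cholesky on the same tree when each front eliminates a fixed fraction of its variables, and it can be larger otherwise. We have not implemented the method, and we make no claim about its speed in practice.

The guarantees also have limits. Theorem 2 treats $g$ as data and says nothing about errors made in evaluating the residuals. The measure $\chi$ involves all square submatrices of $M$, whereas the measures of Hough and Vavasis (1997) involve only the bases of $A$. It can be exponentially large, and then Theorems 2 and 3 give no information in double precision. The exponents of $\chi$ are probably not sharp. It remains open whether $\chi$ can be replaced by a measure of the bases of $A$ alone while keeping the cost (4).
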